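\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,latexsym}
\newtheorem{Def1}{Definition}
\newtheorem{Lemma}[Def1]{Lemma}
\newtheorem{Prop}[Def1]{Proposition}
\newtheorem{Theorem}[Def1]{Theorem}
\newtheorem{Cor}[Def1]{Corollary}
\newtheorem{Problem}[Def1]{Problem}
\newtheorem{Ex1}[Def1]{Example}
\newenvironment{Def}{\begin{Def1}\upshape}{\end{Def1}}
\newenvironment{Example}{\begin{Ex1}\upshape}{\end{Ex1}}
\newenvironment{Proof}{\par\medskip\noindent\textbf{Proof.} }
  {\hspace*{0mm}\hfill$\Box$\par\medskip}
\def\calC{\mathcal C}
\def\calX{\mathcal X}
\def\E{\mathbf E}
\def\Prob{\mathbf P}
\def\eps{\varepsilon}
\def\ph{\varphi}
\def\rr{\varrho}
\def\nm{_{\mathrm{norm}}}
\def\st{^{\mathrm{static}}}

\begin{document}

\title{\bf The Trade-off between Code Length and\\ Prediction Loss in Discrete MDL}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
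Two-part Minimum Description Length (MDL) over a countable class of
arbitrary processes has cumulative prediction loss of order
$w_\mu^{-1}$ in the worst case, where $w_\mu$ is the prior weight of
the true distribution. The Bayes mixture loses at most
$\ln w_\mu^{-1}$. We determine how much of this exponential gap remains
if the code for the models may be changed, provided that no code length
grows by more than $\log_2(1+\eps)$ bits. Up to constant factors, the
answer for every $0<\eps\le1$ is
\[
  \eps^{-1}\ln(1+\eps/w_\mu).
\]
For every class and prior, static and dynamic MDL attain this bound at
all true distributions simultaneously, with a deterministic code that
depends on the sample size but not on the data. A class of binary
processes gives a matching lower bound. The bound of Poland and Hutter
is the limit $\eps\to0$, and one bit suffices to reach the Bayesian
order. A single code for all sample sizes attains the same bound in
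expectation if it is drawn at random. For static MDL, a single
deterministic code attains it up to an additive term
$O(\ln^2(1+\eps/w_\mu))$, and hence has the optimal order when
$\eps\le1/\ln(1+w_\mu^{-1})$.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

A learner who follows the Minimum Description Length principle
\cite{Ris78} commits to one explanation of the data: the model that
gives the shortest description of itself and the observations. A
Bayesian learner keeps all explanations and averages over them. Both
start from the same information, since a code for the models is a
prior written on a logarithmic scale.

What does it cost to commit to one model? Suppose that a sequence is
predicted symbol by symbol, and that its distribution $\mu$ belongs to
a countable class and has prior weight $w_\mu$. The cumulative loss of
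the Bayes mixture is at most $\ln w_\mu^{-1}$ \cite{Sol78,Hut05}. Poland
and Hutter \cite{PH05} proved that the loss of MDL is $O(w_\mu^{-1})$,
with no assumption on the dependence between symbols, and they gave
examples in which this order is reached.

Their theorem has since been extended in several ways. Hutter
\cite{Hut09} proved convergence in total variation on the entire
future. Milovanov \cite{Mil20} enlarged the complexity penalty and
obtained convergence on all Martin-L\"of random sequences, with an
exponential loss bound. Li, Mao, Teng, and Yang \cite{LMTY26} multiply
the penalty by $\lambda\ge1$ and allow an optimization error of $C$
bits. Their bound is $O(\lambda2^{C/\lambda}w_\mu^{-1})$, and they show
that it is essentially sharp. Poland \cite{Pol06} bounded the loss of
a model sampled from the posterior by an entropy potential. Small
bounds for MDL are known for special Bernoulli classes \cite{PH06}, and
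for the instantaneous error on i.i.d.\ data when the prior has light
tails \cite{BC91,Zha06}. The latter method extends to dependent data
\cite{Nem27}, where it controls the law of the observed path rather than
the prediction of the next symbol.

The exponential lower bounds fix both the class and the code. But the
code is chosen by the designer, who knows the class. In this work we
let the designer revise a given code, subject to the condition that no
model's code length grows by more than $\log_2(1+\eps)$ bits. We show
that the achievable loss is governed by
\begin{equation}\label{eqB}
  B_\eps(\mu)=\frac1\eps\ln\Big(1+\frac{\eps}{w_\mu}\Big).
\end{equation}
This tends to $w_\mu^{-1}$ as $\eps\to0$ and equals $\ln(1+w_\mu^{-1})$
at $\eps=1$. Like the theorem of \cite{PH05}, our upper bounds hold for
every countable class of semimeasures that contains the true
distribution.
\begin{itemize}
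\item If the code may depend on the sample size, as in \cite{BC91},
then there is a deterministic code under which all four MDL predictors
of that theorem have loss $O(B_\eps(\mu))$ for every $\mu$
(Theorem~\ref{thMain}).
\item No smaller order is possible, for any $0<\eps\le1$
(Theorem~\ref{thLower}).
\item If one code must serve for all sample sizes, the same bound holds
in expectation over a random code, also for the Kullback-Leibler loss
of normalized dynamic MDL (Theorem~\ref{thRandom}). For static MDL it
holds with a deterministic code, up to an additive term
$O(\ln^2(1+\eps/w_\mu))$ (Theorem~\ref{thFixed}).
\end{itemize}
We add no models to the class, and the learner minimizes the two-part
code length exactly.

Several of our tools come from elsewhere. The entropy and telescoping
arguments of Section~\ref{secLoad} are those of \cite{PH05}. Random
perturbation of code lengths is the idea behind following the perturbed
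leader \cite{KV05,HP05}, and we use a truncated form of the perturbation
that turns maximization into sampling \cite{PY11}. The central estimate,
Lemma~\ref{lemAverage}, adapts the random sampling method of Clarkson
and Shor \cite{CS89} and of Chazelle and Friedman \cite{CF90}. The passage
from average to simultaneous guarantees, and the subsequent removal of
randomness in Section~\ref{secFixed}, were suggested by work on stable
committees \cite{CJMW19,JMW20}.

Sections~\ref{secNotation} and~\ref{secMDL} contain the definitions.
Section~\ref{secLoad} bounds all losses by a single quantity, which
Section~\ref{secRandom} controls by means of random weights. The main
theorem and its sharpness are proved in Section~\ref{secMain}.
Section~\ref{secFixed} treats fixed deterministic weights,
Section~\ref{secApp} draws consequences, and Section~\ref{secDisc}
discusses what is left open.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
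\section{Prerequisites and Notation}\label{secNotation}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Let $\calX$ be a finite alphabet. We write $\ell(x)$ for the length of a
string and $\varnothing$ for the empty string. A \emph{semimeasure} is a
map $\nu:\calX^*\to[0,1]$ with $\nu(x)\ge\sum_{a\in\calX}\nu(xa)$ for all
$x$. It is a \emph{measure} if equality always holds and
$\nu(\varnothing)=1$. Throughout, $\calC$ is a countable class of
semimeasures, and $w$ is a \emph{prior} on it: $w_\nu>0$ and
$\sum_\nu w_\nu\le1$. Any measure $\mu\in\calC$ may be the true
distribution.

For a nonnegative function $\ph$ on strings we put
$\ph(a|x)=\ph(xa)/\ph(x)$. More generally, a \emph{predictor} is any
family of numbers $\ph(a|x)\in[0,1]$. Its normalization $\ph\nm$ is
obtained by dividing by $\sum_{a\in\calX}\ph(a|x)$, and is taken to be
uniform if that sum vanishes. The cumulative Hellinger, square, and
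Kullback-Leibler losses are
\begin{align*}
 H(\mu,\ph)&=\sum_x\mu(x)\sum_{a\in\calX}
    \big(\sqrt{\mu(a|x)}-\sqrt{\ph(a|x)}\big)^2,\\
 S(\mu,\ph)&=\sum_x\mu(x)\sum_{a\in\calX}\big(\mu(a|x)-\ph(a|x)\big)^2,\\
 D(\mu,\ph)&=\sum_x\mu(x)\sum_{a\in\calX}
    \mu(a|x)\ln\frac{\mu(a|x)}{\ph(a|x)}.
\end{align*}
A sum weighted by $\mu(x)$ always runs over the strings of all lengths
with $\mu(x)>0$. The strings of length $t-1$ contribute the expected
loss at time $t$. Since $S\le4H$, we state no separate upper bounds for
$S$. If $H$ is finite, the prediction errors tend to zero $\mu$-almost
surely. The symbols $\E$ and $\Prob$ are reserved for randomness in the
construction of a code.

\medskip\noindent\textbf{Removing the defect of a semimeasure.}
In the proofs of the upper bounds we adjoin a symbol $\bot$ to the
alphabet. For $x\in\calX^*$ and $j\ge1$ put
$\nu(x\bot^j)=\nu(x)-\sum_{a\in\calX}\nu(xa)$, and give value zero to all
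other strings containing $\bot$. Then every model is \emph{additive}:
\[
  \nu(x)=\sum_a\nu(xa),\qquad \nu(\varnothing)\le1.
\]
Sums over $a$ or $x$ without a stated range refer to the extended
alphabet. A true distribution never produces $\bot$.

\medskip\noindent\textbf{Hellinger distance.}
For nonnegative vectors let $h(p,q)=\sum_a(\sqrt{p_a}-\sqrt{q_a})^2$, and
abbreviate $h_x(\ph,\psi)=h(\ph(\cdot|x),\psi(\cdot|x))$. The function
$\sqrt h$ is a metric, and $h(p,q)\le\sum_a|p_a-q_a|$. We shall also use
\begin{equation}\label{eqMix}
  h(p,q)\le4\alpha^{-2}h(r,q)\qquad\text{if }r=\alpha p+(1-\alpha)q,\quad
  0<\alpha\le1.
\end{equation}
Indeed, $|\sqrt{r_a}-\sqrt{q_a}|=\alpha|p_a-q_a|/(\sqrt{r_a}+\sqrt{q_a})$,
and the denominator is at most $2(\sqrt{p_a}+\sqrt{q_a})$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{MDL Predictors and Modified Codes}\label{secMDL}
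%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

A \emph{weight vector} is a family $W=(W_\nu)_{\nu\in\calC}$ of
nonnegative numbers with finite mass $\|W\|=\sum_\nu W_\nu$. Let
\[
  \rr_W(x)=\max_{\nu\in\calC}W_\nu\nu(x).
\]
The maximum is attained, and by finitely many models if it is positive.
We call these models the \emph{maximizers} at $x$. They minimize the
two-part code length $-\log_2W_\nu-\log_2\nu(x)$.

\begin{Def}
The \emph{dynamic} MDL predictor with weights $W$ is
$\rr(a|x)=\rr_W(xa)/\rr_W(x)$. The \emph{static} MDL predictor is
$\rr\st(a|x)=\nu^x(a|x)$, where $\nu^x$ is a maximizer at $x$. Together
with $\rr\nm$ and $\rr\st\nm$, these are the \emph{four MDL predictors}.
\end{Def}

In upper bounds for static MDL we charge the least favorable maximizer
at each $x$, so that the bounds hold however ties are broken. Our point
of departure is the following result.

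\begin{Theorem}[Poland and Hutter \cite{PH05}]\label{thPH}
Let $W=w$ and let $\mu\in\calC$ be a measure. The Hellinger and square
losses of $\rr\nm$, $\rr$, $\rr\st$, and $\rr\st\nm$ are at most
$c\,w_\mu^{-1}$, with $c=2$, $8$, $21$, and $32$, respectively.
\end{Theorem}

\begin{Def}
Let $0<\eps\le1$. An \emph{$\eps$-modification} of $w$ is a weight vector
$W$ with $W_\nu\ge w_\nu$ for all $\nu$ and $\|W-w\|\le\eps$. A
\emph{sequence} $W^1,W^2,\ldots$ of $\eps$-modifications is used by
computing the prediction of the $t$-th symbol with the weights $W^t$.
\end{Def}

Rescaling the weights changes no prediction. So an $\eps$-modification
is equivalent to the prior $W/(1+\eps)$, whose code lengths satisfy the
Kraft inequality and exceed the original ones by at most
$\log_2(1+\eps)$ bits. Conversely, if $\|w\|=1$, every prior with this
property arises from an $\eps$-modification. As usual, code lengths need
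not be integers.

The quantity $B_\eps(\nu)$ in (\ref{eqB}) is the mean of $1/y$ over the
interval $[w_\nu,w_\nu+\eps]$. It therefore decreases in $\eps$, and
\begin{equation}\label{eqBfacts}
 \frac1{w_\nu+\eps}\le B_\eps(\nu)\le\frac1{w_\nu},\qquad
 \ln\frac2{w_\nu}\le2B_\eps(\nu),\qquad
 \ln\frac8{w_\nu}\le3B_\eps(\nu).
\end{equation}
The last two inequalities follow from $B_\eps(\nu)\ge\ln(1+w_\nu^{-1})$
and $(1+w_\nu^{-1})^2\ge4w_\nu^{-1}$.

A deterministic modification has to depend on the class if it is to
help. This is seen by relabeling an example from \cite{PH05}.

\begin{Example}\label{exClass}
Let positive weight vectors $W^1,W^2,\ldots$ on $N$ labels be given. For
$t=1,\ldots,N-1$, choose an unused label of largest weight under $W^t$,
and assign to it the measure concentrated on $1^{t-1}0^\infty$. The last
label receives the true distribution, concentrated on $1^\infty$. At
each of the first $N-1$ steps, $\rr\nm$ gives probability at least
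$\frac12$ to the wrong symbol.
\end{Example}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Excess and Load}\label{secLoad}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Unlike a Bayes mixture, $\rr_W$ need not be additive. Define its
\emph{excess} by
\[
  F_W(x)=\sum_a\rr_W(xa)-\rr_W(x).
\]
If $\nu$ is a maximizer at $x$, then $F_W(x)$ is the sum over $a$ of the
nonnegative numbers $\rr_W(xa)-W_\nu\nu(xa)$. Hence $F_W\ge0$, and if
$\rr_W(x)>0$,
\begin{equation}\label{eqStatDyn}
  h_x(\nu,\rr_W)\le F_W(x)/\rr_W(x).
\end{equation}
The sum of $F_W(x)$ over $\ell(x)<n$ telescopes to
$\sum_{\ell(x)=n}\rr_W(x)-\rr_W(\varnothing)$. Thus
\begin{equation}\label{eqTotal}
  \sum_xF_W(x)\le\|W\|.
\end{equation}
For $W\ge w$, the \emph{load} on a model $\mu\in\calC$ is
\[
  V_W(\mu)=\sum_x\mu(x)\frac{F_W(x)}{\rr_W(x)}.
\]
We show that the load controls the losses of all four predictors.

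\begin{Lemma}\label{lemEntropy}
Let $\mu$ be a measure, and let $\psi\ge c\mu$ for some $c>0$. Suppose that
$F(x)=\sum_a\psi(xa)-\psi(x)$ is nonnegative for all $x$. Then each of
$\sum_x\mu(x)h_x(\mu,\psi)$, $D(\mu,\psi\nm)$, and $H(\mu,\psi\nm)$ is at
most
\[
  \ln\frac{\psi(\varnothing)}c+\sum_x\mu(x)\frac{F(x)}{\psi(x)}.
\]
\end{Lemma}

\begin{Proof}
Put $d(x)=\sum_a\mu(a|x)\ln\frac{\mu(a|x)}{\psi(a|x)}$. By the chain rule,
\[
 \sum_{\ell(x)<n}\mu(x)d(x)
 =\sum_{\ell(x)=n}\mu(x)\ln\frac{\mu(x)\psi(\varnothing)}{\psi(x)}
 \le\ln\frac{\psi(\varnothing)}c.
\]
It remains to bound each instantaneous loss by $d(x)+F(x)/\psi(x)$ and
let $n\to\infty$. From $\ln z\le z-1$, applied to $z=\sqrt{q/p}$, we get
$(\sqrt p-\sqrt q)^2\le p\ln(p/q)-p+q$. Summing over $a$ gives the bound
for $h_x(\mu,\psi)$. It also shows that the Hellinger loss of $\psi\nm$
is at most its Kullback-Leibler loss. The latter equals
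$d(x)+\ln\sum_{a\in\calX}\psi(a|x)\le d(x)+F(x)/\psi(x)$.
\end{Proof}

\begin{Prop}\label{propLoad}
Let $W$ be an $\eps$-modification and $\mu\in\calC$ a measure. Then
\begin{align*}
 H(\mu,\rr),\ H(\mu,\rr\nm),\ D(\mu,\rr\nm)
   &\ \le\ \ln(2/w_\mu)+V_W(\mu),\\
 H(\mu,\rr\st),\ H(\mu,\rr\st\nm)&\ \le\ 2\ln(2/w_\mu)+4V_W(\mu).
\end{align*}
\end{Prop}

\begin{Proof}
For the first line apply Lemma~\ref{lemEntropy} to $\psi=\rr_W$, noting
that $\rr_W\ge w_\mu\mu$ and $\rr_W(\varnothing)\le2$. For the second, let
$\nu$ be a maximizer at $x$. Both static predictors lose at most
\begin{equation}\label{eqStatic}
  h_x(\mu,\nu)=2-2\sum_{a\in\calX}\sqrt{\mu(a|x)\nu(a|x)}
\end{equation}
at $x$. For $\rr\st$ we merely omit the term for $\bot$ on the left, and
normalization can only increase the sum on the right. By
(\ref{eqStatDyn}) and the triangle inequality,
$h_x(\mu,\nu)\le2h_x(\mu,\rr_W)+2F_W(x)/\rr_W(x)$. Now use
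Lemma~\ref{lemEntropy} again.
\end{Proof}

The estimate $\mu/\rr_w\le w_\mu^{-1}$ and (\ref{eqTotal}) give
$V_w(\mu)\le w_\mu^{-1}$, which is the source of the exponential bound
in Theorem~\ref{thPH}. To do better, we must raise $\rr_W$ where the
excess is located. The difficulty is that raising a weight both moves
the existing excess and creates more.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Random Weights}\label{secRandom}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

We consider random weights indexed by a parameter $u$ in the set
\[
  U=\Big\{u\in[0,\infty)^\calC:\ \sum_\nu u_\nu B_\eps(\nu)\le\tfrac12\Big\}.
\]
Let $(E_\nu)_{\nu\in\calC}$ be independent exponential variables with
mean one, and set
\[
  W_\nu(u)=\max\big\{w_\nu,\ \min\{u_\nu/E_\nu,\ w_\nu+\eps\}\big\}.
\]
Then $W_\nu(u)$ lies in $[w_\nu,w_\nu+\eps]$, and
\begin{equation}\label{eqLaw}
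 \Prob\big(W_\nu(u)\le y\big)=e^{-u_\nu/y}
 \qquad\text{for }w_\nu\le y<w_\nu+\eps.
\end{equation}
Since $1-e^{-z}\le z$, the expected added mass satisfies
\begin{equation}\label{eqMass}
 \E\|W(u)-w\|\le\sum_\nu\int_{w_\nu}^{w_\nu+\eps}\frac{u_\nu}y\,dy
 =\eps\sum_\nu u_\nu B_\eps(\nu)\le\frac\eps2.
\end{equation}
The next lemma says that the loads, weighted by $u$ itself, add up to at
most an absolute constant.

\begin{Lemma}\label{lemAverage}
For every finitely supported $u\in U$,
\[
  \sum_\mu u_\mu\,\E V_{W(u)}(\mu)\le6.
\]
\end{Lemma}

\begin{Proof}
Write $W=W(u)$ and $\zeta=\sum_\nu u_\nu\nu$. The left side is
$\sum_x\E[F_W(x)\zeta(x)/\rr_W(x)]$, where the sum runs over the strings
with $\zeta(x)>0$. Fix such a string. For $r>0$ let
\[
 \Lambda(r)=\frac1r\sum_{\nu:\ (w_\nu+\eps)\nu(x)>r}u_\nu\nu(x).
\]
A model omitted from this sum has
$\nu(x)/r\le1/(w_\nu+\eps)\le B_\eps(\nu)$. Hence
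\begin{equation}\label{eqLambda}
 \zeta(x)/r\le\Lambda(r)+\tfrac12.
\end{equation}

Enumerate $\calC$. For a weight vector $v\ge w$ whose first maximizer at
$x$ is $\nu$, put $f_a(v)=\rr_v(xa)-v_\nu\nu(xa)$. These numbers are
nonnegative and sum to $F_v(x)$. The point of splitting the excess in
this way is that each $f_a$ is determined by only two models.

By (\ref{eqLaw}) we may represent $W$ as the coordinatewise maximum of
three independent copies $W^{(1)},W^{(2)},W^{(3)}$ of $W(u/3)$. Let
$W^{(-i)}$ be the maximum of the two copies other than $W^{(i)}$, and let
$r_i=\rr_{W^{(-i)}}(x)$. Fix a symbol $a$. One copy supplies the weight
of the first $W$-maximizer at $x$, and one copy supplies the weight of a
$W$-maximizer at $xa$. Let $i$ be an index different from these two.
Deleting copy $i$ preserves the maxima at $x$ and at $xa$. It also
preserves the first maximizer at $x$, because the set of maximizers can
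only shrink. So for this $i$ we have $f_a(W^{(-i)})=f_a(W)$ and
$\rr_{W^{(i)}}(x)\le r_i=\rr_W(x)$. Consequently
\[
 f_a(W)\,\Lambda(\rr_W(x))\le\sum_{i=1}^3
 f_a(W^{(-i)})\,\Lambda(r_i)\,\mathbf 1\big[\rr_{W^{(i)}}(x)\le r_i\big].
\]
Given $W^{(-i)}$, the event in the indicator has probability
$e^{-\Lambda(r_i)/3}$. This follows from (\ref{eqLaw}) and independence,
since $r_i\ge\rr_w(x)$. We take expectations, use $ze^{-z/3}\le3/e$, and
sum over $a$. With (\ref{eqLambda}) this gives
\[
 \E\Big[F_W(x)\frac{\zeta(x)}{\rr_W(x)}\Big]
 \le\frac9e\,\E F_{W^{(-1)}}(x)+\frac12\,\E F_W(x).
\]
Finally sum over $x$. By (\ref{eqTotal}) and (\ref{eqMass}), the result is
at most $(\frac9e+\frac12)\cdot\frac32<6$.
\end{Proof}

We now choose $u$ so that the average bound becomes a bound for each
model. The tool is the theorem of Knaster, Kuratowski, and Mazurkiewicz
\cite{KKM29}: if closed sets $K_1,\ldots,K_n$ are such that every face
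$\mathrm{conv}\{z_i:i\in I\}$ of a simplex with vertices $z_1,\ldots,z_n$
is contained in $\bigcup_{i\in I}K_i$, then the simplex has a point
common to all the $K_i$.

\begin{Lemma}\label{lemKKM}
Let $c_\nu>0$ be numbers such that $\{\nu:c_\nu\le L\}$ is finite for
every $L$. Equip $U_c=\{u\ge0:\sum_\nu u_\nu c_\nu\le1\}$ with the
$\ell^1$ distance, and let $g_\mu:U_c\to[0,\infty]$ be lower
semicontinuous for each $\mu\in\calC$. If
$\sum_\mu u_\mu g_\mu(u)\le M$ for all finitely supported $u\in U_c$, then
some $u\in U_c$ satisfies $g_\mu(u)\le Mc_\mu$ for all $\mu\in\calC$.
\end{Lemma}

\begin{Proof}
The set $U_c$ is closed and bounded in $\ell^1$, and its elements have
mass at most $1/L$ outside the finite set $\{\nu:c_\nu\le L\}$. So it is
compact. The sets $K_\mu=\{u\in U_c:g_\mu(u)\le Mc_\mu\}$ are closed. Let
$z_\mu$ have entry $1/c_\mu$ at $\mu$ and zero elsewhere. If $I$ is finite
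and $u\in\mathrm{conv}\{z_\mu:\mu\in I\}$, then $\sum_\mu u_\mu c_\mu=1$,
so $\sum_\mu u_\mu(g_\mu(u)-Mc_\mu)\le0$. Therefore $u\in K_\mu$ for some
$\mu\in I$. By the theorem just quoted, any finitely many of the $K_\mu$
intersect, and by compactness they all do.
\end{Proof}

\begin{Theorem}\label{thRandom}
For every class $\calC$, prior $w$, and $0<\eps\le1$, there is a random
$\eps$-modification $W$ with $\E V_W(\mu)\le24B_\eps(\mu)$ for all
$\mu\in\calC$. If $W$ is drawn once and used at all times, then for every
measure $\mu\in\calC$,
\begin{align*}
 \E H(\mu,\rr),\ \E H(\mu,\rr\nm),\ \E D(\mu,\rr\nm)&\ \le\ 26B_\eps(\mu),\\
 \E H(\mu,\rr\st),\ \E H(\mu,\rr\st\nm)&\ \le\ 100B_\eps(\mu).
\end{align*}
\end{Theorem}

\begin{Proof}
We first check that $g_\mu(u)=\E V_{W(u)}(\mu)$ is lower semicontinuous
on $U$. Fix $x$ with $\mu(x)>0$. On the weight vectors $v\ge w$, the
ratio $F_v(x)/\rr_v(x)$ is bounded by $|\calX|$. It is continuous in the
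supremum norm, because $\rr_v$ is Lipschitz in $v$ at each string and
$\rr_v(x)\ge w_\mu\mu(x)$. Using the same variables $E_\nu$ for two
parameters gives $|W_\nu(u)-W_\nu(u')|\le|u_\nu-u'_\nu|/E_\nu$, and hence
\[
 \Prob\Big(\sup_\nu|W_\nu(u)-W_\nu(u')|>\eta\Big)
 \le\frac1\eta\sum_\nu|u_\nu-u'_\nu|\qquad(\eta>0).
\]
By bounded convergence, the expected ratio is continuous in $u$. Thus
$g_\mu$ is a sum of nonnegative continuous functions, and so is lower
semicontinuous.

Lemmas~\ref{lemAverage} and~\ref{lemKKM}, with $c_\nu=2B_\eps(\nu)$ and
$M=6$, yield $u\in U$ such that $\E V_{W(u)}(\mu)\le12B_\eps(\mu)$ for all
$\mu$. By (\ref{eqMass}), the event $\|W(u)-w\|\le\eps$ has probability at
least $\frac12$. Let $W$ be $W(u)$ conditioned on this event. Conditioning
at most doubles the expected loads. The loss bounds follow from
Proposition~\ref{propLoad} and (\ref{eqBfacts}).
\end{Proof}

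%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Weights Depending on the Sample Size}\label{secMain}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

A single draw in Theorem~\ref{thRandom} need not be good for all true
distributions. Independent draws for different sample sizes give enough
concentration to remove the randomness. This leads to our main result.

\begin{Theorem}\label{thMain}
For every countable class $\calC$ of semimeasures, every prior $w$, and
every $0<\eps\le1$, there is a deterministic sequence $W^1,W^2,\ldots$ of
$\eps$-modifications such that, for all measures $\mu\in\calC$ and each of
the four MDL predictors $\ph$,
\[
  H(\mu,\ph)\le\frac c\eps\ln\Big(1+\frac\eps{w_\mu}\Big).
\]
Here $c=51$ for $\rr\nm$, $c=45+3|\calX|$ for $\rr$, and $c=178$ for
$\rr\st$ and $\rr\st\nm$.
\end{Theorem}

\begin{Proof}
Draw $W^1,W^2,\ldots$ independently from the distribution in
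Theorem~\ref{thRandom}. Fix $\mu$ and one of the four predictors. Let
$Z_t$ be its $\mu$-expected Hellinger loss at time $t$. This is a function
of $W^t$ alone, so the $Z_t$ are independent. They lie in $[0,b]$, where
$b=|\calX|$ for $\rr$ and $b=2$ for the other three predictors.

The number $m=\sum_t\E Z_t$ is the same as if one draw were used at all
times. Thus $m\le26B_\eps(\mu)$ in the dynamic cases and
$m\le100B_\eps(\mu)$ in the static cases. Since
$e^z\le1+(e-1)z$ on $[0,1]$, independence and monotone convergence give
\[
  \E\exp\Big(\frac1b\sum_tZ_t\Big)\le\exp\frac{(e-1)m}b.
\]
By Markov's inequality, the bound
$\sum_tZ_t\le(e-1)m+b\ln(8/w_\mu)$ fails with probability at most
$w_\mu/8$. Summed over all $\mu$ and the four predictors, the failure
probabilities are at most $\frac12$. We fix a sequence for which no bound
fails and apply (\ref{eqBfacts}).
\end{Proof}

For $\eps=1$, the loss is $O(\ln(1+w_\mu^{-1}))$, and no two-part
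description has become more than one bit longer. We next show that the
dependence on both $\eps$ and $w_\mu$ is the right one.

\begin{Theorem}\label{thLower}
Let $N=2^n$ with $n\ge17$, and let $0<\eps\le1$. There is a class of $N$
measures on the binary alphabet such that, for the uniform prior, every
sequence of $\eps$-modifications and each of the four MDL predictors
$\ph$ satisfy
\[
 \frac1N\sum_{\mu\in\calC}H(\mu,\ph)\ge\frac{\ln(1+\eps N)}{512\,\eps}.
\]
The same holds for the square loss, and for any way of breaking ties.
\end{Theorem}

\begin{Proof}
Let $\tau$ be the largest integer with $8\eps2^\tau\le n-\tau$, and put
$T=2^\tau$ and $J=n-\tau$. Then $T\ge2$, $J\ge1$, and $N=T2^J$. The models
are $\nu_{r,z}$ with $1\le r\le T$ and $z\in\{0,1\}^J$. The model
$\nu_{r,z}$ generates a sequence as follows.
\begin{enumerate}
\item It draws $j$ uniformly from $\{1,\ldots,J\}$ and prints
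$0^{j-1}10^{J-j}$, followed by $0^jz_{j+1}\cdots z_J$.
\item In each round $s=1,\ldots,r-1$ it prints $j$ fair coin flips, then
$J-j$ zeros, and then the \emph{flag} $0$.
\item In round $r$ it prints $z_1\cdots z_j$, then $J-j$ zeros, and then
the flag $1$. All later symbols are zero.
\end{enumerate}

The flag of round $s$ occurs at a time $t$ that depends only on $s$. Fix
$s$, and let $v=W^t-w$. Call $(j,z)$ \emph{protected} if some model
$\nu=\nu_{r',z'}$ with $z'_{j+1}\cdots z'_J=z_{j+1}\cdots z_J$ has
$v_\nu\ge2^{j-1}/N$. For given $j$, one such model protects a fraction
$2^{j-J}$ of the strings $z$. The fraction of protected pairs is therefore
at most
\[
 \frac1J\sum_\nu\ \sum_{j\ge1:\ 2^j\le2Nv_\nu}2^{j-J}
 \le\frac{4N\|v\|}{J2^J}\le\frac{4T\eps}J\le\frac12.
\]

Suppose that the truth is $\nu_{r,z}$ with $r>s$, and that it has drawn a
$j$ for which $(j,z)$ is not protected. Let $x$ be the history just before
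the flag of round $s$, and put $q=J^{-1}2^{-js}$. A model $\nu_{r',z'}$ can
produce $x$ only if $r'\ge s$ and $z'$ agrees with $z$ after position $j$.
Those with $r'>s$ give $x$ probability $q$, and their weights are less
than $(1+2^{j-1})/N\le2^j/N$. Exactly one model with $r'=s$ can produce
$x$. It gives $x$ probability $2^jq$ and has weight at least $1/N$, so it
is the unique maximizer.

This model predicts the flag $1$ with certainty, whereas the true flag is
$0$. Hence $\rr\st$, $\rr\st\nm$, and $\rr$ assign the value $1$ to the
wrong symbol, and $\rr\nm$ assigns at least $\frac12$. In each case the
Hellinger and square losses are at least $\frac12$. Averaging over
$(r,z)$ and summing over $s$, we get a loss of at least
\[
 \sum_{s=1}^T\frac{T-s}T\cdot\frac12\cdot\frac12=\frac{T-1}8\ge\frac T{16}.
\]

It remains to show that $\ln(1+\eps N)\le32\eps T$. If $J=1$, then
$\ln(1+\eps N)\le\eps N=2\eps T$. If $J\ge2$, the maximality of $\tau$
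gives $16\eps T>J-1\ge J/2$. Moreover
$1+\eps N\le1+J2^J/8\le2^J(1+J/3)\le e^J$. So
$\ln(1+\eps N)\le J<32\eps T$.
\end{Proof}

Since the theorem bounds an average over the class, it applies to random
weights as well.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Fixed Weights}\label{secFixed}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

We return to the setting of Theorem~\ref{thPH}, where one deterministic
weight vector is used at all times. We build it in stages. Each stage
limits the loss caused by the weights of the preceding one, as described
in the next lemma. In this section, $C$ denotes an absolute constant whose
value may change between occurrences.

\begin{Lemma}\label{lemCover}
Let $0<\delta\le m\le1$, and let $v$ be a weight vector with $\|v\|\le m$.
Write $M(x)$ for the set of its maximizers at $x$. There is a weight
vector $v'$ with $\|v'\|\le\delta$ such that, for every measure
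$\mu\in\calC$,
\[
 \sum_{x\in A}\mu(x)\max_{\nu\in M(x)}h_x(\mu,\nu)\le C\,mB_\delta(\mu),
\]
where $A=\big\{x:\ \mu(x)>0,\ \rr_v(x)\ge\max\{\rr_w(x),\rr_{v'}(x)\}\big\}$.
\end{Lemma}

\begin{Proof}
Abbreviate $\sigma=\rr_v$, $F=F_v$, and $\beta=mB_\delta(\mu)$. Since
$B_\delta$ decreases in $\delta$, we have $\ln(1+m/w_\mu)\le\beta$. We
first find a mixture $\zeta$ such that the loss is small on the strings
with $\sigma\ge\zeta$. Then we choose $v'$ to deal with the remaining
strings. Neither choice depends on $\mu$.

\emph{Step 1: the mixture.} Let $c_\nu=8(\delta^{-1}+B_\delta(\nu))$. For
$u\in U_c$ put $\zeta_u=\sum_\nu u_\nu\nu$ and
\[
 g_\mu(u)=\sum_x\frac{\mu(x)F(x)}{\sigma(x)+\zeta_u(x)+w_\mu\mu(x)}.
\]
Each term is nonnegative and continuous in $u$, and
$\sum_\mu u_\mu g_\mu(u)\le\sum_xF(x)\le m$. Lemma~\ref{lemKKM} gives a $u$
with $g_\mu(u)\le mc_\mu$ for all $\mu$. Fix it and write $\zeta=\zeta_u$.
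Note that $\|u\|\le\delta/8$. If $w_\mu\le\delta$, then
$B_\delta(\mu)\ge\delta^{-1}\ln2$, so $c_\mu\le20B_\delta(\mu)$. If
$w_\mu>\delta$, we use instead $g_\mu(u)\le m/w_\mu\le2\beta$. In both
cases $g_\mu(u)\le20\beta$.

Apply Lemma~\ref{lemEntropy} to the additive function
$\theta=\zeta+w_\mu\mu$, and to $\psi=\sigma+\theta$, whose excess is $F$.
We obtain
\begin{equation}\label{eqThree}
 \sum_x\mu(x)\Big(h_x(\mu,\theta)+h_x(\mu,\psi)+\frac{F(x)}{\psi(x)}\Big)
 \le2\ln\Big(1+\frac{2m}{w_\mu}\Big)+2g_\mu(u)\le C\beta.
\end{equation}
Let $x\in A$ satisfy $\sigma(x)\ge\zeta(x)$. As also
$\sigma(x)\ge w_\mu\mu(x)$, the vector $\psi(\cdot|x)$ is a convex
combination of $\sigma(\cdot|x)$ and $\theta(\cdot|x)$ in which the former
has coefficient $\sigma(x)/\psi(x)\ge\frac13$. By (\ref{eqMix}) and
(\ref{eqStatDyn}), for $\nu\in M(x)$,
\[
 h_x(\sigma,\theta)\le36h_x(\psi,\theta),\qquad
 h_x(\nu,\sigma)\le3F(x)/\psi(x).
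\]
The triangle inequality and (\ref{eqThree}) show that these strings
contribute at most $C\beta$.

Let $A'=\{x\in A:\sigma(x)<\zeta(x)\}$. On $A'$ we have
$\zeta(x)>w_\mu\mu(x)$, so (\ref{eqMix}) gives
$h_x(\zeta,\mu)\le16h_x(\theta,\mu)$. Define
\[
 G(x)=\sigma(x)\max_{\nu\in M(x)}h_x(\nu,\zeta)
 \qquad\text{on }Q=\{x:0<\sigma(x)<\zeta(x)\},
\]
and write $G(R)=\sum_{x\in R}G(x)$ for $R\subseteq Q$. By the triangle
inequality and (\ref{eqThree}), it now suffices to choose $v'$ so that
\begin{equation}\label{eqGoal}
 \sum_{x\in A'}\frac{\mu(x)}{\sigma(x)}G(x)\le C\beta.
\end{equation}

\emph{Step 2: a bound on $G$.} We claim that
\begin{equation}\label{eqG}
 \sum_{x\in Q}\frac{\sigma(x)}{\zeta(x)}G(x)\le8m.
\end{equation}
Let $\phi(s,z)=sz/(s+z)$ with $\phi(0,0)=0$, and let
$\Phi(x)=\phi(\sigma(x),\zeta(x))$. For $s,z>0$ and probability vectors
$p,q$, direct computation gives
\[
 \frac{sz(zp_a+sq_a)}{(s+z)^2}-\phi(sp_a,zq_a)
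 =\frac{s^2z^2(p_a-q_a)^2}{(s+z)^2(sp_a+zq_a)},
\]
where the right side is read as zero if $p_a=q_a=0$. Sum over $a$. The
left side becomes $\phi(s,z)-\sum_a\phi(sp_a,zq_a)$. The right side is
nonnegative, and for $s<z$ its sum is at least $\frac{s^2}{4z}h(p,q)$.

Take $s=\sigma(x)$, $z=\zeta(x)$, $q=\zeta(\cdot|x)$, and
$p=\nu(\cdot|x)$, where $\nu\in M(x)$ maximizes $h_x(\nu,\zeta)$. The
differences $\sigma(xa)-sp_a$ are nonnegative and sum to $F(x)$, and
$\phi$ is $1$-Lipschitz in its first argument. Hence
\[
 \Phi(x)-\sum_a\Phi(xa)+F(x)\ \ge\
 \begin{cases}
  \sigma(x)G(x)/(4\zeta(x))&\text{if }x\in Q,\\
  0&\text{otherwise.}
 \end{cases}
\]
This also holds if $\sigma(x)$ or $\zeta(x)$ is zero, since then $\Phi$
vanishes at $x$ and its extensions. Summed over $\ell(x)<n$, the left side
is at most $\Phi(\varnothing)+m\le2m$. This proves (\ref{eqG}).

\emph{Step 3: a random first part of $v'$.} With independent exponential
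variables as before, let $Y_\nu=u_\nu/E_\nu$ if this exceeds $w_\nu$, and
$Y_\nu=0$ otherwise. Then
\[
 \E\sum_\nu\min\{Y_\nu,\delta\}
 \le\sum_\nu\int_0^\delta\frac{u_\nu\,dy}{\max\{y,w_\nu\}}
 \le\sum_\nu u_\nu\big(1+\delta B_\delta(\nu)\big)\le\frac\delta8.
\]
Hence $\|Y\|\le\delta/2$ with probability at least $\frac34$. Let
\[
 R_0=\big\{x\in Q:\ \sigma(x)\ge\max\{\rr_w(x),\rr_Y(x)\}\big\}.
\]
A string $x\in Q$ with $\sigma(x)\ge\rr_w(x)$ lies in $R_0$ exactly if
$u_\nu\nu(x)/E_\nu\le\sigma(x)$ for all $\nu$. This has probability
$e^{-\zeta(x)/\sigma(x)}\le\sigma(x)/(e\,\zeta(x))$. By (\ref{eqG}),
$\E G(R_0)\le3m$, so $G(R_0)\le6m$ with probability at least $\frac12$. Fix
a realization with both $\|Y\|\le\delta/2$ and $G(R_0)\le6m$.

\emph{Step 4: a greedy second part.} List the pairs $(\nu,y)$ with
$\nu\in\calC$ and $y=2^iw_\nu$, $i\ge1$, in any order. Start with $R=R_0$
and $v'=Y$, and examine each pair once. If the set
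$\{x\in R:\sigma(x)<y\nu(x)\}$ has $G$-mass at least $12my/\delta$, delete
it from $R$ and add $y$ to $v'_\nu$. The deleted sets are disjoint, so the
added amounts sum to at most $\delta/2$. The limiting vector therefore
satisfies $\|v'\|\le\delta$.

We have $A'\subseteq R_0$, and no string of $A'$ is ever deleted, because
deleted strings satisfy $\sigma(x)<\rr_{v'}(x)$. Consider the moment when
$(\mu,2^iw_\mu)$ was examined. Whether or not a deletion took place, we
get
\[
 G\big(\{x\in A':\sigma(x)<2^iw_\mu\mu(x)\}\big)
 \le\min\{12m\,2^iw_\mu/\delta,\ 6m\}.
\]
On $A'$ the ratio $\sigma(x)/\mu(x)$ is at least $w_\mu$. Grouping the
strings according to the interval $[2^{i-1}w_\mu,2^iw_\mu)$ that contains
this ratio yields
\[
 \sum_{x\in A'}\frac{\mu(x)}{\sigma(x)}G(x)
 \le\frac{24m}\delta\sum_{i\ge1}\min\Big\{1,\frac\delta{2^iw_\mu}\Big\}
 \le\frac{Cm}\delta\ln\Big(1+\frac\delta{w_\mu}\Big).
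\]
Here we used that $\sum_{i\ge1}\min\{1,z2^{-i}\}$ is at most $z$ for
$z\le1$, and at most $2+\log_2z$ for $z>1$. This proves (\ref{eqGoal}).
\end{Proof}

\begin{Theorem}\label{thFixed}
For every class $\calC$, prior $w$, and $0<\eps\le1$, there is a single
deterministic $\eps$-modification such that, for all measures
$\mu\in\calC$,
\[
 H(\mu,\rr\st),\ H(\mu,\rr\st\nm)\ \le\
 C\Big(B_\eps(\mu)+\ln^2\Big(1+\frac\eps{w_\mu}\Big)\Big).
\]
In particular, both losses are $O(B_\eps(\mu))$ whenever
$\eps\le1/\ln(1+w_\mu^{-1})$.
\end{Theorem}

\begin{Proof}
Let $m_0=1$, and $m_r=\eps2^{-r}$ for $r\ge1$. Start with $v^0=w$, and
obtain $v^{r+1}$ by applying Lemma~\ref{lemCover} to $v^r$ with $m=m_r$ and
$\delta=m_{r+1}$. Put $W_\nu=\max_{r\ge0}v^r_\nu$. The maximum exists since
$v^r_\nu\to0$, and $\|W-w\|\le\sum_{r\ge1}m_r=\eps$.

Let $\mu(x)>0$, let $\nu$ be a $W$-maximizer at $x$, and choose $r$ with
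$W_\nu=v^r_\nu$. Then $\nu$ is also a $v^r$-maximizer, and
$\rr_{v^r}(x)=\rr_W(x)\ge\max\{\rr_w(x),\rr_{v^{r+1}}(x)\}$. So the loss
(\ref{eqStatic}) at $x$ is counted in the bound of Lemma~\ref{lemCover} for
stage $r$. With $z=\eps/w_\mu$, the total loss is at most
\[
 C\sum_{r\ge0}m_rB_{m_{r+1}}(\mu)
 \le C\Big(2B_\eps(\mu)+2\sum_{r\ge1}\ln(1+z2^{-r})\Big).
\]
At most $\log_2(1+z)$ terms of the last sum have $z2^{-r}>1$, and each is
at most $\ln(1+z)$. The others add up to at most
$\min\{z,2\}\le2\ln(1+z)\le2B_\eps(\mu)$. This proves the bound. The final
assertion follows from $\ln^2(1+z)=\eps\ln(1+z)B_\eps(\mu)$.
\end{Proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Applications}\label{secApp}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\subsection{Finite classes}

For the uniform prior, the upper and lower bounds combine as follows.

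\begin{Cor}\label{corFinite}
Let $N=2^n$ with $n\ge17$. Consider classes of $N$ binary measures with the
uniform prior, and codes in which no model has length above
$n+\log_2(1+\eps)$. For the worst class and the best code, the Hellinger
and square losses of MDL are
\[
 \Theta\big(\eps^{-1}\ln(1+\eps N)\big),
\]
with absolute constants, in each of the following cases.
\begin{enumerate}
\item[(i)] The loss is maximized over $\mu$, the code may depend on the
sample size, and $0<\eps\le1$.
\item[(ii)] The loss is averaged over $\mu$, the code is fixed, and
$0<\eps\le1$.
\item[(iii)] The loss is maximized over $\mu$, the code is fixed, the
predictor is static, and $0<\eps\le1/n$.
\end{enumerate}
\end{Cor}

\begin{Proof}
Theorem~\ref{thLower} gives all the lower bounds. The upper bounds in (i)
and (iii) are Theorems~\ref{thMain} and~\ref{thFixed}. For (ii), some
realization of the weights in Theorem~\ref{thRandom} has average load at
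most $24\eps^{-1}\ln(1+\eps N)$, and Proposition~\ref{propLoad} applies.
\end{Proof}

For example, with $\eps=N^{-1/2}$, an overhead of $O(N^{-1/2})$ bits in a
fixed code lowers the worst-case loss of static MDL from order $N$ to
order $\sqrt N\ln N$, and no further.

\subsection{Loss bounds}

Suppose that at each step the learner selects an action $y$ from a finite
set and suffers a known loss $\lambda_x(a,y)\in[0,1]$, which may depend on
the history $x$. A predictor $\ph$ selects an action minimizing
$\sum_{a\in\calX}\ph(a|x)\lambda_x(a,y)$. Let $L^\ph_n$ be its
$\mu$-expected loss in the first $n$ steps. As in \cite{PH05}, a Hellinger
bound yields a regret bound.

\begin{Cor}
With the weights and constants of Theorem~\ref{thMain}, each of the four
MDL predictors $\ph$ satisfies, for every loss function and every $n$,
\[
 L_n^\ph\le L_n^\mu+4\sqrt{cB_\eps(\mu)L_n^\mu}+4cB_\eps(\mu).
\]
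\end{Cor}

\begin{Proof}
For nonnegative vectors $p,q$ on $\calX$ and $f:\calX\to[0,1]$, the
Euclidean triangle inequality shows that $(\sum_ap_af_a)^{1/2}$ and
$(\sum_aq_af_a)^{1/2}$ differ by at most $\sqrt{h(p,q)}$. Take
$p=\mu(\cdot|x)$ and $q=\ph(\cdot|x)$. Apply this fact to the loss of the
action of $\ph$, use the optimality of that action under $q$, and apply it
again to the action of $\mu$. The expected losses at $x$ then satisfy
$\sqrt{l^\ph}\le\sqrt{l^\mu}+2\sqrt{h(p,q)}$. Minkowski's inequality gives
$\sqrt{L_n^\ph}\le\sqrt{L_n^\mu}+2\sqrt{H(\mu,\ph)}$, and squaring
completes the proof.
\end{Proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Discussion}\label{secDisc}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

The bounds for MDL and for the Bayes mixture are the two ends of one
curve. The order $w_\mu^{-1}$ persists as long as the added prior mass
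$\eps$ is at most of order $w_\mu$. Beyond that point the loss falls almost
inversely with $\eps$, and it has the Bayesian order once $\eps$ is a
constant. If the original code leaves room in the Kraft inequality, say
$\|w\|\le1-\eps$, then an $\eps$-modification is already a prior, and no
code length has to grow at all.

Our results do not improve the bound for a prescribed code, which is known
to be sharp. The modified weights are independent of the data and of the
true distribution, but they depend on the class. By Example~\ref{exClass},
this is unavoidable for deterministic weights. They are obtained from a
fixed point theorem and the probabilistic method, and we make no claim
about computing them.

One case is not settled here. If a single deterministic code must serve
all sample sizes and all true distributions, Theorem~\ref{thFixed} has the
optimal order only for small $\eps$. For constant $\eps$ it gives the
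square of the Bayesian bound, because each of its roughly $\ln w_\mu^{-1}$
relevant stages is charged separately.

\begin{Problem}
Does the bound of Theorem~\ref{thMain} hold, possibly with larger
constants, for a constant sequence $W^1=W^2=\cdots$?
\end{Problem}

\end{document}
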